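\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\pscal}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Worst-Case Shrinkage Determines the Statistical Query Complexity of High-Dimensional Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-likelihood of a non-linear mixed model is in general not concave, so that proximal-gradient and EM algorithms may stop far from the true covariate effects. We ask when these effects can be estimated efficiently, and from how many subjects. We assume a well-specified model, bounded covariates, and subject-level parameters in a known compact convex set of fixed dimension. The regression function and the law of the covariates are otherwise arbitrary.

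The answer is governed by $\rho(\varepsilon)$, the smallest fraction of variance explained by a posterior mean among priors of variance at least $\varepsilon^2$. For $d$ covariates and effects of $\ell_1$-norm $\Lambda$, a one-pass proximal algorithm with a least favorable E-step has mean squared error $3\varepsilon^2$ after $O(\Lambda^2\log d/(\varepsilon^2\rho(\varepsilon)))$ subjects. Conversely, if $\rho(\varepsilon)>0$, $\Lambda$ is large and $d$ is polynomially larger, an algorithm making polynomially many statistical queries needs an effective sample size of order $\Lambda^2/(\varepsilon^2\rho(\varepsilon))$ to get below $\varepsilon^2/2$.

For $s$-sparse effects and well-conditioned covariates, this yields a dichotomy: either order $s\log d$ subjects suffice at every fixed accuracy, or such algorithms need order $s^2$. The second case occurs in an identifiable analytic model. The two-compartment pharmacokinetic model, observed once before and five times after the dose, is in the first case, with squared error $O(s\log d/N)$ from $N$ subjects, unknown variances and no initial guess. Our estimator is not the penalized maximum likelihood estimator.
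\end{abstract}

\section{Introduction}
Relating the parameters of a population model to many covariates leads to the regression problem
\begin{equation}\label{eq:problem}
Y_k\mid x_k\sim P_{\theta^\star x_k},\qquad k=1,\dots,N,
\end{equation}
where the matrix $\theta^\star\in\rset^{r\times d}$ is unknown, the family $\{P_m,m\in\M\}$ is known, and the following conditions hold.
\begin{assumption}\label{H1}
$\M\subset\rset^r$ is compact and convex, with non-empty interior and diameter $D$. The law $P_m$ has a positive density $p_m(y)$, measurable in $(m,y)$, with respect to a measure $\nu$. For some $L$ and all $m,m'\in\M$,
\[
\|\sqrt{p_m}-\sqrt{p_{m'}}\|_{L^2(\nu)}\le L|m-m'|.
\]
\end{assumption}
\begin{assumption}\label{H2}
The pairs $(x_k,Y_k)$ are independent copies of a pair $(x,Y)$ satisfying Eq.~\eqref{eq:problem}, with $x\in[-1,1]^d$ and $\theta^\star x\in\M$ almost surely.
\end{assumption}
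Here $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ will denote the entrywise $\ell_p$-norm of a matrix. The dimension $r$ is fixed, while $d\ge3$ may be much larger than $N$. The law of $x$ is unknown. The error of a predictor $\hat m$ is $\Err(\hat m):=\PE_x|\hat m(x)-\theta^\star x|^2$, and we write $\Err(\theta)$ when $\hat m(x)=\theta x$.

\bigskip

Our main example is the non-linear mixed model
\begin{equation}\label{eq:mixed}
Y=f(Z)+e,\qquad Z\sim\mathcal N_R(\xi,\Omega),\quad e\sim\mathcal N_J(0,\sigma^2I),
\end{equation}
with $Z$ and $e$ independent and $\Omega$ diagonal. The vector $m$ collects $\xi$ and those of the variances which are unknown. With a constant first covariate, a variance common to all subjects corresponds to a row of $\theta^\star$ with one non-zero entry. If the variances are positive on $\M$, the conditions on $p_m$ in H\ref{H1} hold for \emph{every} measurable $f$. Indeed, $Y$ is a function of the Gaussian vector $(Z,e)$, and taking a function does not increase the Hellinger distance.

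\citet{FOS} estimate the covariate effects in Eq.~\eqref{eq:mixed} by applying stochastic proximal-gradient algorithms to a lasso-penalized likelihood. They prove convergence when the log-likelihood is concave, an assumption which leaves out their pharmacokinetic application. Related algorithms are developed by \citet{Oll}, \citet{Nav} and \citet{CKL}. Without concavity, general results give stationary points \citep{MMM,DDKL}, or statistical guarantees from a good initial value \citep{YC,BWY}. We study the question behind these works: for which models can an efficient algorithm find the covariate effects, and how many subjects does it need?

\bigskip

The answer involves a single subject and no covariate. Let $M$ be an $\M$-valued random vector and let $Y\mid M\sim P_M$. Set $\Var(M):=\PE|M-\PE M|^2$ and
\begin{equation}\label{eq:rho}
\Ex(M):=\Var(\PE[M\mid Y]),\qquad
\rho(\varepsilon):=\inf\left\{\frac{\Ex(M)}{\Var(M)}:\ \Var(M)\ge\varepsilon^2\right\},
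\end{equation}
with $\rho(\varepsilon):=1$ if there is no such $M$. The function $\rho$ is non-decreasing with values in $[0,1]$. The quantity $1-\Ex(M)/\Var(M)$ is a version of the \emph{shrinkage} used as a diagnostic in pharmacometrics \citep{SK}, so $1-\rho(\varepsilon)$ is a worst-case shrinkage.

In Section~\ref{sec:algo}, we show that the posterior mean under a suitable prior improves any inaccurate guess of $m$, whatever the true value. We use it as the E-step of a proximal algorithm. Section~\ref{sec:theory} bounds the error of this algorithm and proves a matching lower bound for statistical query algorithms.

For general covariate laws, efficient global methods were known under monotonicity assumptions on the link \citep{KKKS,JN}. For Gaussian covariates and a single index, the computational sample size is governed by the generative exponent of \citet{DPLB}; see \citet{CWLYW} for the sparse case. To our knowledge, no characterization covered arbitrary families together with arbitrary covariate laws. Our contribution is the duality which closes this gap: either a contracting E-step exists, or some prior obstructs it, and that prior generates a hard design.

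Section~\ref{sec:toy} gives a toy model in which the obstruction is computational and not statistical. Section~\ref{sec:pk} treats the pharmacokinetic model of \citet{FOS}. The longer proofs are in the appendix.

\section{A proximal algorithm with a least favorable E-step}\label{sec:algo}
Throughout this section, $\varepsilon>0$ is fixed and $\rho:=\rho(\varepsilon)$ is assumed positive.

\subsection{The E-step}
Let $\mathcal G\subset\M$ be a finite set such that every point of $\M$ is within distance
\[
h:=\rho\varepsilon^2/(6D+LD^2)
\]
of $\mathcal G$. For $c\in\mathcal G$, let $q_c$ maximize the concave function
\begin{equation}\label{eq:J}
\mathcal J_c(q):=\PE_q\big|M-\PE_q[M\mid Y]\big|^2-(1-\rho)\,\PE_q|M-c|^2
\end{equation}
over the priors $q$ on $\mathcal G$. This is a least favorable prior in the sense of \citet{Wald}. Let $\Pi$ be the projection on $\M$. For $m\in\rset^r$, let $c$ be a point of $\mathcal G$ nearest to $\Pi m$, and set
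\begin{equation}\label{eq:T}
T(m,y):=\frac{\sum_{a\in\mathcal G}a\,q_c(a)p_a(y)}{\sum_{a\in\mathcal G}q_c(a)p_a(y)}.
\end{equation}

\begin{proposition}\label{prop:contract}
Assume H\ref{H1}. For every $m\in\rset^r$ and every $a\in\M$,
\[
\int|T(m,y)-a|^2P_a(\rmd y)\le(1-\rho)|m-a|^2+2\rho\varepsilon^2.
\]
\end{proposition}
The proof is in Appendix~\ref{app:contract}. In a mixed model, the usual E-step treats the current Gaussian law of $Z$ as correct. Eq.~\eqref{eq:T} uses a mixture of Gaussian laws, which allows for an error in the current parameter.

\subsection{The LFPG algorithm}
Let $\Theta\subseteq\rset^{r\times d}$ be closed and convex, for instance the whole space or an $\ell_1$-ball. Given $\theta_0\in\Theta$, set
\[
\omega(\theta):=4\log(rd)\,\|\theta-\theta_0\|_p^2,\qquad p:=1+1/\log(rd).
\]
The Least Favorable Proximal-Gradient (LFPG) algorithm visits each subject once.

\medskip
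\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1 (LFPG).} Set $G_0=0$. For $k=1,\dots,N$:

\smallskip
\quad\emph{Expectation step.} $V_k=T(\theta_{k-1}x_k,Y_k)-\theta_{k-1}x_k$ and $G_k=G_{k-1}+V_kx_k^\top$.

\smallskip
\quad\emph{Maximization step.} $\theta_k=\argmax_{\theta\in\Theta}\{\pscal{G_k}{\theta}-\omega(\theta)\}$.

\smallskip
Return $\bar\theta_N=N^{-1}\sum_{k=0}^{N-1}\theta_k$.
\end{minipage}}
\medskip

The update is the $p$-norm least mean squares rule \citep{KWH}, applied to imputed responses. For $\Theta=\rset^{r\times d}$ it is explicit and costs $O(rd)$ operations. The priors $q_c$ and the cost of an E-step depend on the model and on $\varepsilon$, but not on $N$ or $d$.

The E-step may be simulated, even with a bias. Suppose that an $\M$-valued approximation $\tilde T$ satisfies $\PE|\tilde T-T|\le\rho\varepsilon^2/(2D)$ for all $m$ and $a$. Since $|\tilde T-a|^2\le|T-a|^2+2D|\tilde T-T|$, Proposition~\ref{prop:contract} holds for $\tilde T$ with $3\rho\varepsilon^2$ in place of $2\rho\varepsilon^2$. The Monte Carlo accuracy therefore need not improve along the iterations.

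\section{Convergence and optimality of LFPG}\label{sec:theory}
The first result requires no concavity and no condition on the correlations between covariates.

\begin{theorem}\label{th:l1}
Assume H\ref{H1}, H\ref{H2}, $\theta^\star\in\Theta$ and $\rho(\varepsilon)>0$. For any $\theta_0\in\Theta$,
\[
\PE\Err(\bar\theta_N)\le2\varepsilon^2+\frac{8\log(rd)\,\|\theta^\star-\theta_0\|_1^2}{N\rho(\varepsilon)}.
\]
\end{theorem}

For sparse effects, we restart after hard thresholding, as in \citet{JKT}. Suppose that
\begin{equation}\label{eq:sparse}
\theta^\star\text{ has at most $s$ non-zero entries},\qquad \PE[xx^\top]\succeq\kappa I,
\end{equation}
with $s\ge1$ and $\kappa>0$ known. Set $\varepsilon_0:=\max_{m\in\M}|m|$, $\varepsilon_j^2:=2^{-j}\varepsilon_0^2$ and $\hat\theta^{0}:=0$. At stage $j$, keep the $s$ entries of $\hat\theta^{j-1}$ of largest modulus. Run LFPG from this point, with $\Theta=\rset^{r\times d}$ and accuracy $\varepsilon_j$, on
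\[
N_j:=\left\lceil\frac{256\,s\log(rd)}{\kappa\,\rho(\varepsilon_j)}\right\rceil
\]
new subjects. Call the output $\hat\theta^j$.

\begin{theorem}\label{th:sparse}
Assume H\ref{H1}, H\ref{H2}, Eq.~\eqref{eq:sparse} and $\rho(\varepsilon_j)>0$. Then $\PE\Err(\hat\theta^j)\le4\varepsilon_j^2$.

If $\rho(\varepsilon)\ge c\varepsilon^2$ on $(0,\varepsilon_0]$ for some $c>0$, the output $\hat\theta$ of the last stage completed with $N$ subjects satisfies, for a universal constant $C$,
\begin{equation}\label{eq:fast}
\PE\|\hat\theta-\theta^\star\|_2^2\le\frac{C\,s\log(rd)}{c\,\kappa^2N}.
\end{equation}
\end{theorem}
If the non-zero effects have modulus at least $\beta$, thresholding $\hat\theta$ at $\beta/2$ selects exactly these effects. By Markov's inequality, the probability of failure is at most $4/\beta^2$ times the right-hand side of Eq.~\eqref{eq:fast}.

\bigskip

We now turn to optimality, in the statistical query model of \citet{Kea}. An algorithm adaptively submits bounded measurable functions $g(x,Y)$. An \emph{oracle of size $n$} may answer any number within
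\begin{equation}\label{eq:oracle}
\sqrt{\Var(g)/n}+(\sup g-\inf g)/n
\end{equation}
of $\PE g$. This is a variant of the oracle of \citet{FGRVX}. By Bernstein's inequality, Eq.~\eqref{eq:oracle} is the accuracy of an average over $n$ subjects, so $n$ is an effective sample size. The model describes methods which see the data through averages, such as gradient methods and EM in exponential families. As is usual for first-order methods \citep{FGV}, LFPG has a version of this form.

\begin{proposition}\label{prop:sq}
Assume H\ref{H1}, H\ref{H2} and $\rho(\varepsilon)>0$, and let $\Lambda\ge\max(\varepsilon_0,\|\theta^\star\|_1)$ be given. With $rd\lceil n^2\log(rd)\rceil$ queries to any oracle of size $n\ge1$, one can compute $\theta$ such that
\[
\Err(\theta)\le2\varepsilon^2+\frac{92\Lambda^2}{n\rho(\varepsilon)}.
\]
\end{proposition}

\begin{theorem}\label{th:lower}
Assume H\ref{H1}. Fix $\varepsilon\in(0,D/2]$ and an integer $b\ge1$. There exists $c>0$ such that, for every large enough integer $s$ and every $d\ge s^3$, there is a finite set of instances of H\ref{H2} with the following properties.
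\begin{enumerate}[a)]
\item In each instance, $x\in\{-1,1\}^d$, $\theta^\star$ has at most $r(rs+1)$ non-zero entries, and $\|\theta^\star\|_1\le2r\varepsilon\sqrt s$. If $r=1$ or $\rho(\varepsilon)=0$, then also $I/2\preceq\PE[xx^\top]\preceq2I$.
\item Let a possibly randomized algorithm make at most $d^b$ queries and return a measurable predictor $\hat m$. Suppose that
\[
1\le n\le\min\left\{\frac{s}{1000\,b\,\rho(\varepsilon)},\ cs^2\right\},
\]
where $1/0=\infty$. Then for some instance and some oracle of size $n$, $\Err(\hat m)\ge\varepsilon^2/2$ with probability at least $1-6/d$.
\end{enumerate}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and Theorem~\ref{th:lower} in Appendix~\ref{app:lower}. To compare them, let $\rho(\varepsilon)>0$ and $\Lambda=2r\varepsilon\sqrt s$, with $s$ large and $d\ge s^3$. Set
\[
n_\star:=\frac{\Lambda^2}{\varepsilon^2\rho(\varepsilon)}.
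\]
An oracle of size $92n_\star$ gives error at most $3\varepsilon^2$ with at most $d^2$ queries. With size $n_\star/(4000br^2)$, no algorithm making $d^b$ queries can guarantee error below $\varepsilon^2/2$. The ratio of these two sizes depends on the model only through $r$.

\begin{corollary}\label{cor:dicho}
Under H\ref{H1}, exactly one of the following holds.
\begin{enumerate}[(i)]
\item $\PE[M\mid Y]$ is non-constant for every non-constant $M$. Then for each $\varepsilon>0$, under H\ref{H2} and Eq.~\eqref{eq:sparse}, restarted LFPG has expected error at most $\varepsilon^2$ after $C_\varepsilon s\log(rd)/\kappa$ subjects. The constant $C_\varepsilon$ depends only on $\varepsilon$ and the family.
\item $\PE[M\mid Y]$ is constant for some non-constant $M$. Then, for some fixed accuracy, algorithms making polynomially many queries need an oracle of size $\Omega(s^2)$ when $d\ge s^3$, even if Eq.~\eqref{eq:sparse} holds with $\kappa=1/2$.
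\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), $\rho$ is positive everywhere by Lemma~\ref{lem:attain} and monotonicity, and Theorem~\ref{th:sparse} applies. In case (ii), $\rho(\varepsilon)=0$ for small $\varepsilon$. Apply Theorem~\ref{th:lower} with $\lfloor(s-r)/r^2\rfloor$ in place of $s$.
\end{proof}

\section{A toy example with a computational gap}\label{sec:toy}
When computation is free, identifiability is enough.

\begin{proposition}\label{prop:it}
Assume H\ref{H1}, and that $m\mapsto P_m$ is injective. For each $\varepsilon>0$ there is a constant $C$ with the following property. Under H\ref{H2}, given $\Lambda\ge\max(1,\|\theta^\star\|_1)$ and $N\ge C\Lambda^2\log(rd)$ subjects, an exhaustive search returns $\hat m$ with $\PE\Err(\hat m)\le2\varepsilon^2$.
\end{proposition}
The proof is in Appendix~\ref{app:upper}. Now take $R=J=1$ and $\Omega=\sigma^2=1$ in Eq.~\eqref{eq:mixed}, with $\M=[0,2]$ and the bell-shaped response
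\[
f(z)=2\Phi(z)-\Phi(z-1)-\Phi(z-2),
\]
where $\Phi$ is the standard normal distribution function.

\begin{proposition}\label{prop:toy}
In this model $m\mapsto P_m$ is injective, and $\rho(\varepsilon)=0$ for $\varepsilon^2\le0.45$.
\end{proposition}
\begin{proof}
Since $f(\pm\infty)=0$, we have $\int g(f(z))f'(z)\rmd z=0$ for every bounded continuous $g$. Hence $2P_0=P_1+P_2$. Let $M$ take the values $0,1,2$ with probabilities $0.6,0.3,0.1$. Its mean is $1/2$, its variance is $0.45$, and
\[
\PE[(M-1/2)p_M]=0.15\,(p_1+p_2-2p_0)=0.
\]
Thus $\Ex(M)=0$.

Suppose that $P_a=P_{a'}$ with $a\ne a'$. By deconvolution, $f(Z)$ has the same law under both parameters. The ratio $f'(z)/\Phi'(z)=2-e^{z-1/2}-e^{2z-2}$ is decreasing, so the sets $\{f>t\}$, $0<t<\max f$, are bounded intervals. Each has the same probability under $\mathcal N(a,1)$ and $\mathcal N(a',1)$, and is therefore centered at $(a+a')/2$. So $f'$ is antisymmetric about this point. By deconvolution, so is the measure $2\delta_0-\delta_1-\delta_2$. This is impossible, as it has no atom of mass $-2$.
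\end{proof}
On the instances of Theorem~\ref{th:lower} for this model, order $s\log d$ subjects thus suffice for any fixed accuracy, while algorithms making polynomially many queries need an effective sample size of order $s^2$.

\section{Non-linear mixed models in pharmacokinetics}\label{sec:pk}
We return to Eq.~\eqref{eq:mixed}. The next condition asks for a weak form of individual identifiability, near a single point.

\begin{assumption}\label{H3}
$f$ is continuous. There are $z_0\in\rset^R$, $c_0>0$ and a Lebesgue-null set $\mathcal Z$ such that, for all small $h>0$,
\[
|z-z_0|<h,\quad z\notin\mathcal Z,\quad z'\ne z,\quad f(z')=f(z)\quad\Longrightarrow\quad|z'|\ge c_0\log(1/h).
\]
\end{assumption}
Every continuous injective $f$ satisfies H\ref{H3}. The point $z_0$ need not be a likely value of $Z$.

\begin{theorem}\label{th:pk}
Consider Eq.~\eqref{eq:mixed} under H\ref{H3}, on a compact convex set $\M$ with non-empty interior on which the variances are positive. Assume that $\sigma^2$ is known, or that one coordinate of $f$ is identically zero. Then there is $c>0$ such that $\Ex(M)\ge c\Var(M)^2$ for all $M$.

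In particular, under H\ref{H2} and Eq.~\eqref{eq:sparse}, restarted LFPG satisfies Eq.~\eqref{eq:fast} with a constant depending only on the family.
\end{theorem}
The proof is in Appendix~\ref{app:pk}.

In the two-compartment model with first-order absorption, $z$ is the logarithm of $(V_c,V_p,Q,Cl,k_a)$. Set $k_{10}=Cl/V_c$, $k_{12}=Q/V_c$ and $k_{21}=Q/V_p$. After a unit dose, the concentration $C_z(t)$ satisfies $C_z(0)=0$ and has Laplace transform
\begin{equation}\label{eq:laplace}
\frac{k_a}{V_c}\,\frac{u+k_{21}}{(u+k_a)\,\pi(u)},\qquad
\pi(u):=u^2+(k_{10}+k_{12}+k_{21})u+k_{10}k_{21}.
\end{equation}
The curve does not determine $z$, because $k_a$ can be exchanged with another decay rate.

\begin{proposition}\label{prop:pk}
If $t_1,\dots,t_J\ge0$ include five distinct positive times, then $f(z)=(C_z(t_j))_{j\le J}$ satisfies H\ref{H3}. Hence Theorem~\ref{th:pk} applies when $\sigma^2$ is known, or when a pre-dose sample $t_j=0$ is also taken.
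\end{proposition}
\begin{proof}
Since $\pi(0)>0$ and $\pi(-k_{21})=-k_{12}k_{21}<0$, we have $\pi(u)=(u+\alpha)(u+\beta)$ with $0<\beta<k_{21}<\alpha$. A difference $C_z-C_{z'}$ therefore solves a linear differential equation of order six with constant coefficients and real characteristic roots. By Rolle's theorem, it has at most five zeros unless it vanishes identically. One zero is $t=0$. So $f(z)=f(z')$ implies that the fractions in Eq.~\eqref{eq:laplace} coincide.

Let $\mathcal Z$ be the hyperplane $\{k_a=k_{21}\}$ and let $z_0\in\mathcal Z$. For $z\notin\mathcal Z$ the fraction is irreducible. Thus $f(z')=f(z)$ gives $k_{21}'=k_{21}$, $k_a'/V_c'=k_a/V_c$, and equal denominators. If $k_a'=k_a$, then $z'=z$. Otherwise $k_a'\in\{\alpha,\beta\}$, and evaluating the denominators at $-k_{21}$ gives
\[
k_{12}'=k_{12}\,\frac{k_a-k_{21}}{k_a'-k_{21}}.
\]
For $|z-z_0|<h$ with $h$ small, the numerator is $O(h)$ and the denominator is bounded away from zero. Hence $\log k_{12}'\le\log h+O(1)$. As $\log k'_{12}$ is linear in $z'$, H\ref{H3} follows.
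\end{proof}

\section{Conclusion}
For bounded covariates with an arbitrary law, worst-case shrinkage gives both a globally convergent algorithm and a lower bound for statistical query algorithms. When it is not total, the two match for large $\ell_1$-radius and dimension.

The results have limits. The lower bound does not cover all polynomial-time algorithms, and it uses covariate laws which depend on $\theta^\star$. In case (ii) of Corollary~\ref{cor:dicho}, we do not claim that $s^2$ is the exact order. The grid $\mathcal G$ is exponentially large in $r$ and grows as $\varepsilon$ decreases, and the constant in Theorem~\ref{th:pk} comes from a compactness argument. A practical implementation would need a cheaper map satisfying Proposition~\ref{prop:contract}.

\bigskip
\appendix
\noindent\textbf{\large Appendix}

\section{Proof of Proposition~\ref{prop:contract}}\label{app:contract}
For an $\M$-valued function $\tau$, set $\mathcal R(a,\tau):=\int|\tau-a|^2\rmd P_a$. Fix $c\in\mathcal G$ and define
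\[
\mathcal L(q,\tau):=\sum_{a\in\mathcal G}q(a)\{\mathcal R(a,\tau)-(1-\rho)|a-c|^2\}.
\]
This is minimized in $\tau$ by the posterior mean $\tau_q$, with minimum $\mathcal J_c(q)$. So $\mathcal J_c$ is concave and upper semi-continuous, and $q_c$ exists.

By Eq.~\eqref{eq:rho}, every $M$ satisfies $\Ex(M)\ge\rho(\Var(M)-\varepsilon^2)$. Since $\Var(M)\le\PE|M-c|^2$,
\[
\mathcal J_c(q)=\Var(M)-\Ex(M)-(1-\rho)\PE|M-c|^2\le\rho\varepsilon^2.
\]
Let $a\in\mathcal G$ and $q^t:=(1-t)q_c+t\delta_a$ with $t\in(0,1)$. Then
\[
\mathcal J_c(q_c)\ge\mathcal L(q^t,\tau_{q^t})\ge(1-t)\mathcal J_c(q_c)+t\,\mathcal L(\delta_a,\tau_{q^t}),
\]
so $\mathcal L(\delta_a,\tau_{q^t})\le\rho\varepsilon^2$. The densities are positive, hence $\tau_{q^t}\to\tau_{q_c}$ pointwise as $t\to0$. By dominated convergence,
\begin{equation}\label{eq:grid}
\mathcal R(a,\tau_{q_c})\le(1-\rho)|a-c|^2+\rho\varepsilon^2,\qquad a\in\mathcal G.
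\end{equation}
Now let $a\in\M$, take $\bar a\in\mathcal G$ within $h$ of $a$, and let $c$ be as in Eq.~\eqref{eq:T}. By H\ref{H1}, $P_a$ and $P_{\bar a}$ are within $Lh$ in total variation. Therefore
\[
\mathcal R(a,\tau)\le\mathcal R(\bar a,\tau)+(2D+LD^2)h.
\]
Moreover $|\bar a-c|^2\le|a-\Pi m|^2+4Dh\le|a-m|^2+4Dh$. Eq.~\eqref{eq:grid} at $\bar a$ and the choice of $h$ conclude the proof. \qed

\section{Technical lemmas}
The first lemma is the standard regret bound for dual averaging \citep[see][]{SS}.
\begin{lemma}\label{lem:regret}
Let $g_1,g_2,\dots$ be matrices and let $\theta_k$ maximize $\pscal{g_1+\dots+g_k}{\theta}-\omega(\theta)$ on $\Theta$. For every $\theta\in\Theta$ and $K\ge1$,
\[
\sum_{k=1}^K\left(2\pscal{g_k}{\theta-\theta_{k-1}}-\|g_k\|_\infty^2\right)\le8\log(rd)\|\theta-\theta_0\|_1^2.
\]
\end{lemma}
\begin{proof}
For $p\in(1,2]$, $\|\cdot\|_p^2/2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ \citep{BCL}. Since $\|\cdot\|_1\le e\|\cdot\|_p$ and $e^2<8$, $\omega$ is $1$-strongly convex for $\|\cdot\|_1$. Hence $\omega^*(G):=\max_{\vartheta\in\Theta}\{\pscal G\vartheta-\omega(\vartheta)\}$ satisfies, with $G_k=g_1+\dots+g_k$,
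\[
\omega^*(G_k)\le\omega^*(G_{k-1})+\pscal{g_k}{\theta_{k-1}}+\|g_k\|_\infty^2/2.
\]
Sum over $k$, and use $\omega^*(0)=0$ and $\omega^*(G_K)\ge\pscal{G_K}\theta-\omega(\theta)$.
\end{proof}

\begin{lemma}\label{lem:cont}
Assume H\ref{H1}. For $\M$-valued $M,M'$ on the same probability space,
\[
\big|\Ex(M)^{1/2}-\Ex(M')^{1/2}\big|\le(1+3DL)\,\|M-M'\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Set $\Delta:=M-\PE M$. For a positive random variable $u\in L^2$, let $\Psi(u):=\PE[\Delta u^2]/\|u\|_{L^2}$. Its derivative in a direction $w$ is
\[
\frac{2\PE[\Delta uw]}{\|u\|_{L^2}}-\frac{\PE[\Delta u^2]\,\PE[uw]}{\|u\|_{L^2}^3},
\]
so $\Psi$ is $3D$-Lipschitz. Let $Y'\sim P_{M'}$ given $(M,M')$. By Bayes' formula, $\Ex(M)^{1/2}$ and $\|\PE[\Delta\mid Y']\|_{L^2}$ are the $L^2(\nu)$-norms of $y\mapsto\Psi(\sqrt{p_M(y)})$ and $y\mapsto\Psi(\sqrt{p_{M'}(y)})$. By H\ref{H1} they differ by at most $3DL\|M-M'\|_{L^2}$. Finally, $\|\PE[\Delta\mid Y']\|_{L^2}$ and $\Ex(M')^{1/2}$ differ by at most $\|M-M'\|_{L^2}$.
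\end{proof}

\begin{lemma}\label{lem:attain}
Assume H\ref{H1} and $0<\varepsilon\le D/2$. There is $M$ with $\Var(M)=\varepsilon^2$ and $\Ex(M)=\rho(\varepsilon)\varepsilon^2$.
\end{lemma}
\begin{proof}
A two-point law has variance $D^2/4$, so the set in Eq.~\eqref{eq:rho} is not empty. The infimum is attained, by weak compactness, the Skorokhod representation and Lemma~\ref{lem:cont}. Keep a minimizer $M$ with probability $t:=\varepsilon^2/\Var(M)$, and replace it by its mean otherwise. The variance becomes $\varepsilon^2$. In
\[
\Ex(M)=\int\frac{|\PE[(M-\PE M)p_M(y)]|^2}{\PE\, p_M(y)}\,\nu(\rmd y),
\]
the numerator is multiplied by $t^2$ and the denominator by at least $t$. So the ratio $\Ex/\Var$ does not increase.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}
\paragraph{Proof of Theorem~\ref{th:l1}}
For a fixed $\theta$, set $V:=T(\theta x,Y)-\theta x$ and $\Delta:=(\theta^\star-\theta)x$. Then
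\[
2\pscal{Vx^\top}{\theta^\star-\theta}-|V|^2=|\Delta|^2-|T(\theta x,Y)-\theta^\star x|^2.
\]
Proposition~\ref{prop:contract}, applied conditionally on $x$, gives
\begin{equation}\label{eq:drift}
\PE\left[2\pscal{Vx^\top}{\theta^\star-\theta}-|V|^2\right]\ge\rho(\varepsilon)\left(\Err(\theta)-2\varepsilon^2\right).
\end{equation}
Apply Lemma~\ref{lem:regret} with $g_k=V_kx_k^\top$, noting that $\|g_k\|_\infty\le|V_k|$. As $(x_k,Y_k)$ is independent of $\theta_{k-1}$, Eq.~\eqref{eq:drift} yields
\[
\rho(\varepsilon)\sum_{k=1}^N\left(\PE\Err(\theta_{k-1})-2\varepsilon^2\right)\le8\log(rd)\|\theta^\star-\theta_0\|_1^2.
\]
The result follows by convexity of $\Err$. \qed

\paragraph{Proof of Theorem~\ref{th:sparse}}
The initial value $\theta_0$ of stage $j$ is a nearest $s$-sparse matrix to $\hat\theta^{j-1}$. Hence
\[
\|\theta_0-\theta^\star\|_1^2\le2s\|\theta_0-\theta^\star\|_2^2\le8s\|\hat\theta^{j-1}-\theta^\star\|_2^2\le8s\Err(\hat\theta^{j-1})/\kappa.
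\]
Let $E_j:=\PE\Err(\hat\theta^j)$. Theorem~\ref{th:l1}, applied conditionally on the previous stages, gives $E_j\le2\varepsilon_j^2+E_{j-1}/4$. Since $E_0\le\varepsilon_0^2$, induction gives $E_j\le4\varepsilon_j^2$.

If $\rho(\varepsilon)\ge c\varepsilon^2$ and $j$ is the last completed stage, then
\[
N<N_1+\dots+N_{j+1}\le Cs\log(rd)/(c\kappa\varepsilon_j^2).
\]
Together with $\PE\|\hat\theta^j-\theta^\star\|_2^2\le4\varepsilon_j^2/\kappa$, this gives Eq.~\eqref{eq:fast}. \qed

\paragraph{Proof of Proposition~\ref{prop:sq}}
Take $\Theta=\{\|\theta\|_1\le\Lambda\}$ and $\theta_0=0$, so that $|V|\le2\Lambda$. At step $k$, query the entries of $\gamma_k:=\PE[Vx^\top]$ at $\theta=\theta_{k-1}$, and set $v_k:=\PE|V|^2$. The answer $\hat\gamma_k$ satisfies
\[
\|\hat\gamma_k-\gamma_k\|_\infty\le\sqrt{v_k/n}+4\Lambda/n,\qquad\|\hat\gamma_k\|_\infty\le8\Lambda.
\]
Use Lemma~\ref{lem:regret} with $g_k=\hat\gamma_k/n$ and $K=\lceil n^2\log(rd)\rceil$. The average over $k\le K$ of $2\pscal{\hat\gamma_k}{\theta^\star-\theta_{k-1}}$ is then at most $72\Lambda^2/n$. Furthermore,
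\[
2\pscal{\gamma_k-\hat\gamma_k}{\theta^\star-\theta_{k-1}}\le4\Lambda\sqrt{v_k/n}+16\Lambda^2/n\le v_k+20\Lambda^2/n.
\]
So the left-hand side of Eq.~\eqref{eq:drift} has average at most $92\Lambda^2/n$. Return the average iterate. \qed

\paragraph{Proof of Proposition~\ref{prop:it}}
The set of pairs $(a,a')\in\M^2$ with $|a-a'|\ge\varepsilon$ is compact. By injectivity and continuity, there are thus a finite vector $g(Y)$ of indicator functions and $c>0$ such that the Lipschitz map $H(a):=\int g\,\rmd P_a$ satisfies
\[
|H(a)-H(a')|^2\ge c\,(|a-a'|^2-\varepsilon^2),\qquad a,a'\in\M.
\]
We use Maurey's sampling argument. The matrix $\theta^\star$ is the mean of a random matrix which is either zero or has a single non-zero entry $\pm\Lambda$. An average of $K$ independent copies has expected error at most $\Lambda^2/K$, and takes at most $(2rd+1)^K$ possible values. Let $\hat\theta$ minimize $\sum_k|g(Y_k)-H(\Pi\theta x_k)|^2$ over all these values, and set $\hat m(x):=\Pi\hat\theta x$. Since $\PE[g(Y)\mid x]=H(\theta^\star x)$, Hoeffding's maximal inequality gives
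\[
c\,(\PE\Err(\hat m)-\varepsilon^2)\le C'\Lambda^2/K+C'\sqrt{K\log(2rd+1)/N}.
\]
Choose $K$ a large multiple of $\lceil\Lambda^2\rceil$, and then $C$ large. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We hide the prior of Lemma~\ref{lem:attain} in the covariates, in the spirit of \citet{DKS}, and use the average correlation argument of \citet{FGRVX}. Write $\rho=\rho(\varepsilon)$. Constants $C\ge1$ depend only on the family, $\varepsilon$ and $b$, and $s$ is large.

\paragraph{The instances}
Let $M$ be given by Lemma~\ref{lem:attain}, with mean $m$. Write $M=m+BU$, with $U\in\rset^{r'}$ centered and $B$ injective, as follows. If $\rho>0$, take $r'=r$ and $B=\varepsilon I$. If $\rho=0$, let $r'$ be the rank of the covariance of $M$, and choose $B$ so that $U$ has identity covariance. In both cases $\|B\|_1\le r\varepsilon$, and the compact convex set $\{u:m+Bu\in\M\}$ has non-empty interior.

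We can therefore round $U$ to a vector $\tilde U$ in the grid $s^{-1/2}\{-s,-s+2,\dots,s\}^{r'}$, with
\[
|\tilde U-U|\le C/\sqrt s,\qquad\tilde M:=m+B\tilde U\in\M.
\]
Let $Y\sim P_{\tilde M}$. By Lemma~\ref{lem:cont}, in both cases,
\begin{equation}\label{eq:first}
\PE\big|\PE[\tilde U\mid Y]\big|^2\le2\rho+C/s.
\end{equation}

The first covariate is equal to $1$. Among the others, fix $r's$ disjoint groups of size $w:=\lfloor(d-1)/(r's)\rfloor$, and assign $s$ groups to each $i\le r'$. A \emph{support} $S$ consists of one index from each group. Let $S_i$ be its $s$ indices assigned to $i$.

Under the law $\mathbb P_S$, given $(\tilde U,Y)$, the vectors $(x_j)_{j\in S_i}$ are independent and uniform on the sign vectors with sum $\sqrt s\,\tilde U_i$. The remaining covariates are independent uniform signs. Let $\theta^\star$ have first column $m$. For $j\in S_i$, let its column $j$ be $s^{-1/2}$ times column $i$ of $B$, and let the other columns be zero. Then $\theta^\star x=\tilde M$, so H\ref{H2} holds. The sparsity bound is clear, and $\|\theta^\star\|_1\le\|m\|_1+r\varepsilon\sqrt s\le2r\varepsilon\sqrt s$.

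If $r=1$ or $\rho=0$, then $U$ has identity covariance. By exchangeability, $\PE[xx^\top]$ is orthogonally similar to a block diagonal matrix. One block is the second moment matrix of $(1,\tilde U)$, and the others are scalars equal to $1$ or to $(s-\PE\tilde U_i^2)/(s-1)$. All eigenvalues thus tend to $1$ as $s\to\infty$. This proves a).

\paragraph{Correlations}
Under the reference law $\mathbb P_0$, the non-constant covariates are uniform signs independent of $(\tilde U,Y)$. Let $W$ stand for either $Y$ or $\tilde U$, and write $x_A:=\prod_{j\in A}x_j$. The likelihood ratio of $(x,W)$ under $\mathbb P_S$ with respect to $\mathbb P_0$ is
\[
L_S=\sum_{A\subseteq S}c_A(W)\,x_A,\qquad c_A(W):=\PE_S[x_A\mid W].
\]
The coefficient $c_A$ is the same for all supports containing $A$. Hence
\[
\chi(S,S'):=\PE_0[(L_S-1)(L_{S'}-1)]=\sum_{\emptyset\ne A\subseteq S\cap S'}\PE\,c_A^2\le2^{|S\cap S'|}.
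\]
Set $\ell:=8b+11$. For $j\in S_i$, we have $\PE_S[x_j\mid\tilde U]=\tilde U_i/\sqrt s$. If $2\le|A|\le\ell$, coupling sampling with and without replacement shows that $\PE_S[x_A\mid\tilde U]$ is within $\ell^2/s$ of $\prod_{j\in A}\PE_S[x_j\mid\tilde U]$. So $|c_A|\le C/s$ for these sets. With Eq.~\eqref{eq:first}, we obtain $\chi(S,S')\le\chi_W$ whenever $|S\cap S'|\le\ell$, where
\[
\chi_Y:=2\ell\rho/s+C/s^2,\qquad\chi_{\tilde U}:=C/s.
\]
For independent uniform supports, $O:=|S\cap S'|$ is binomial with parameters $r's$ and $1/w$. Since $d\ge s^3$, we have $2r's/w\le d^{-1/4}$. Therefore
\[
\PE[2^O\mathbf 1_{O>\ell}]\le\sum_{k>\ell}d^{-k/4}/k!\le d^{-2b-3}.
\]

Call $S$ \emph{typical} for a bounded function $g(x,W)$ if
\[
|\PE_Sg-\PE_0g|\le\sqrt{2\chi_W\Var_0(g)}.
\]
If $\Var_0(g)=0$, every support is typical. Otherwise, suppose that the supports which violate this inequality with a given sign form a fraction $t>0$ of all supports. Average $\PE_0[(g-\PE_0g)(L_S-1)]$ over them and apply the Cauchy--Schwarz inequality. This gives
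\[
2\chi_W\le\chi_W+d^{-2b-3}/t^2.
\]
As $\chi_W\ge1/d$, we get $t\le d^{-b-1}$. So at most a fraction $2d^{-b-1}$ of the supports is not typical for $g$.

\paragraph{The oracle}
Set $\alpha^2:=2\chi_Y$. Since $32\ell\le1000b$, the assumption on $n$ gives $4\alpha^2\le1/n$ if $c$ is small enough. In particular $\alpha\le1/2$.

Rescale a non-constant query so that $\inf g=0$ and $\sup g=1$. Set $v:=\Var_0(g)$ and $g_2:=(g-\PE_0g)^2$, so that $\Var_0(g_2)\le v$. Suppose that $S$ is typical for $g$ and $g_2$. Then
\[
|\PE_Sg-\PE_0g|\le\alpha\sqrt v,\qquad\Var_S(g)\ge v-\alpha\sqrt v-\alpha^2v.
\]
If $\sqrt v\le4\alpha$, then $\alpha\sqrt v\le1/n$. Otherwise $\Var_S(g)\ge v/2$, and $\alpha\sqrt v\le\sqrt{\Var_S(g)/n}$. In both cases, $\PE_0g$ is an admissible answer under $\mathbb P_S$. Let the oracle for $S$ answer $\PE_0g$ whenever this is admissible, and $\PE_Sg$ otherwise.

\paragraph{The error}
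Fix the random seed of the algorithm, and run it with the answers $\PE_0g$. Its queries and its output $\hat m$ do not depend on $S$. Outside a fraction $(2d^b+1)\,2d^{-b-1}\le6/d$ of the supports, $S$ is typical for each query $g$, for each associated $g_2$, and for
\[
g_\ast(x,\tilde U):=|\Pi\hat m(x)-\tilde M|^2\in[0,D^2].
\]
For such $S$, the run with the oracle for $S$ has the same output. Under $\mathbb P_0$, $x$ and $\tilde M$ are independent, so $\PE_0g_\ast\ge\Var(\tilde M)$. Thus
\[
\Err(\hat m)\ge\PE_Sg_\ast\ge\Var(\tilde M)-D^2\sqrt{2\chi_{\tilde U}}\ge\varepsilon^2-C/\sqrt s\ge\varepsilon^2/2.
\]
Averaging over the seed gives a support for which this has probability at least $1-6/d$. \qed

\section{Proof of Theorem~\ref{th:pk}}\label{app:pk}
Suppose that there are $M_n$ with $v_n:=\Var(M_n)>0$ and $\Ex(M_n)=o(v_n^2)$. Write $\Delta=M_n-\PE M_n$, with blocks $\Delta_\xi$, $\Delta_\Omega$ and $\Delta_\sigma$; the coordinates of known variances are taken to be zero. By the Cauchy--Schwarz inequality,
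\begin{equation}\label{eq:small}
\PE[\Delta\,g(Y)]=o(v_n)\quad\text{whenever}\quad\sup_{m\in\M}\int|g|^2\rmd P_m<\infty.
\end{equation}
If coordinate $j$ of $f$ vanishes, the choice $g(Y)=Y_j^2$ gives $\PE\Delta_\sigma^2=o(v_n)$. This also holds trivially if $\sigma^2$ is known.

Let $\varphi_m$ be the density of $Z$ under $m$, and define the vector-valued entire function
\[
u_n(z):=v_n^{-1}\PE[\Delta\,\varphi_{M_n}(z)]=v_n^{-1}\PE\big[\Delta\,(\varphi_{M_n}(z)-\varphi_{\PE M_n}(z))\big].
\]
Then $|u_n(z)|\le\sup_{m\in\M}|\nabla_m\varphi_m(z)|$. This supremum is locally bounded on $\mathbb C^R$, and at most $Ce^{-|z|^2/C}$ on $\rset^R$. By Montel's theorem, along a subsequence, $u_n$ converges locally uniformly to an entire function $u$ with the same bound.

\paragraph{The limit is not zero}
Let $F_n(z)$ have coordinate $z_i$ in the position of $\xi_i$, coordinate $(z_i-\PE\xi_i)^2/(2D)$ in the position of $\Omega_{ii}$, and $0$ in the position of $\sigma^2$. Since $\PE\Delta=0$ and $|\Delta|\le D$,
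\begin{align*}
v_n\int\pscal{F_n}{u_n}\rmd z
&=\PE|\Delta_\xi|^2+\frac1{2D}\PE\Big[|\Delta_\Omega|^2+\sum_i\Delta_{\Omega,i}\Delta_{\xi,i}^2\Big]\\
&\ge\frac12\PE|\Delta_\xi|^2+\frac1{2D}\PE|\Delta_\Omega|^2.
\end{align*}
As $\PE\Delta_\sigma^2=o(v_n)$, the integral stays bounded away from zero. The polynomials $F_n$ have bounded coefficients, so dominated convergence shows that $u\ne0$.

\paragraph{The limit is zero}
Apply Eq.~\eqref{eq:small} to $g(Y)=e^{\mathrm i\pscal tY}$, $t\in\rset^J$. It gives
\[
\PE\big[\Delta\,e^{-\sigma^2|t|^2/2}e^{\mathrm i\pscal t{f(Z)}}\big]=o(v_n).
\]
Replacing $\sigma^2$ by its mean changes the left-hand side by at most $|t|^2\PE[|\Delta||\Delta_\sigma|]=o(v_n)$. Hence $\int u(z)e^{\mathrm i\pscal t{f(z)}}\rmd z=0$ for all $t$. For each coordinate $u^{(i)}$ of $u$, the image of the signed measure $u^{(i)}(z)\rmd z$ under $f$ is therefore zero.

Let $A$ be a compact subset of $\{|z-z_0|<h\}\setminus\mathcal Z$. The integral of $u^{(i)}$ over $f^{-1}(f(A))$ vanishes. By H\ref{H3}, the points of this set outside $A$ have norm at least $c_0\log(1/h)$. Thus
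\[
\Big|\int_Au^{(i)}\rmd z\Big|\le\int_{|z|\ge c_0\log(1/h)}|u^{(i)}|\,\rmd z\le C'e^{-(\log h)^2/C'}.
\]
By inner regularity, applied to the sets where $u^{(i)}$ is positive and where it is negative,
\[
\int_{|z-z_0|<h}|u^{(i)}|\,\rmd z=O(h^k)\qquad\text{for every }k.
\]
So all Taylor coefficients of $u^{(i)}$ at $z_0$ vanish, and $u=0$. This contradiction proves the first claim. It implies $\rho(\varepsilon)\ge\min(1,c\varepsilon^2)$, and Theorem~\ref{th:sparse} gives the second. \qed

\end{document}
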